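\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\ii}{\mathrm i}
\newcommand{\I}{\mathcal I}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\title{Randomization Inference with Dependent Potential Outcomes:\\
Spectral Bounds and the Identification of Heterogeneous Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

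\begin{document}
\maketitle

\begin{abstract}
An experiment reveals one potential outcome per unit. The variance of treatment effects, and with it the randomization variance, is therefore usually bounded from two marginal distributions. Dependence across units carries further information. Under iid assignment, observable covariances determine the spectral density of the potential outcomes up to one constant. Positive semidefiniteness confines that constant to an explicit interval, which is sharp for Gaussian data. For Gaussian ARMA data, we give necessary and sufficient conditions for point identification of the variance of effects, of their distribution, and of the law of the whole process, against arbitrary stationary alternatives. In a moving-average example, every individual effect is recovered although no outcome is perfectly predictable from the other units. Exploiting dependence requires no model. One variance estimator is conservative for fixed populations and, for every stationary ergodic population with four moments, attains the smallest limit possible for a conservative estimator. With continuous outcomes, this limit is strictly below the Aronow--Green--Lee bound unless assignment leaves the joint law of outcome ranks unchanged.
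\end{abstract}

\section{Introduction}

Dependence across units is usually counted as a cost of inference. \citet{HH} (hereafter HH) measure that cost under iid assignment. With binary treatment and effects $\tau_i=Y_i(1)-Y_i(0)$, the sampling variance of the difference in means exceeds the iid bootstrap target by the aggregate of $\Cov(\tau_i,\tau_j)$ over $i\ne j$. The law of one observation does not determine this aggregate, but the joint law of the sample does. HH note an analogy with the problem of \citet{Neyman}, in which the missing quantity is $\Var(\tau_i)$. The two quantities are the off-diagonal and diagonal parts of one covariance function. This paper asks: \emph{once the joint law of the sample is used, how much of the diagonal remains unknown?}

Often much less than the marginals suggest, and sometimes none of it. The two outcomes of a unit are never seen together, but each is seen together with either outcome of every other unit. All these distributions must fit into one joint law, and that requirement restricts the coupling within a unit.

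\paragraph{Scope of the design.}
Assignment is iid Bernoulli, and units carry an ordering that is fixed before assignment. No covariates are used. The absence of interference is essential, because it makes an outcome the same random variable whatever the other units receive. The ordering need not be informative for the procedures to be valid.

The simplest restriction involves second moments. Let $f$ be the $2\times2$ spectral density of $(Y_i(0),Y_i(1))$, and put $c=\Cov(Y_i(0),Y_i(1))$. The data identify $f_{00}$, $f_{11}$, and $f_{01}^\circ=f_{01}-c$. We show that
\[
\boxed{c\le\min_\omega\Big[\big\{f_{00}f_{11}-(\im f_{01}^\circ)^2\big\}^{1/2}-\re f_{01}^\circ\Big],}
\]
with a corresponding lower bound. Both are sharp for Gaussian data. In the three moving-average designs of HH, the upper bound removes between $76\%$ and $85\%$ of the gap between the marginal variance bound and the true randomization variance.

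The bounds can meet. Let $\eta_i$ be iid standard normal and
\begin{equation}\label{eq:leadlag}
Y_i(0)=\eta_i+\theta\eta_{i-1},\qquad Y_i(1)=\eta_i+\theta\eta_{i+1},\qquad 0<\theta<1.
\end{equation}
The two arms have the same law as processes. Nevertheless, exactly when $\theta\ge1/\sqrt2$, no other stationary law of potential outcomes produces the same data. Every $\tau_i$ is then an identified function of the observations.

The main identification theorem settles all Gaussian autoregressive moving-average (ARMA) cases. It gives three different spectral conditions, which characterize identification of $\Var(\tau_i)$, of the law of $\tau_i$, and of the law of the whole process. Competing explanations of the data need not be Gaussian or linear.

The main inference theorem shows that stationarity is needed only to describe the gain. We construct confidence bounds that hold in finite samples for every fixed array of potential outcomes. If the array comes from any stationary ergodic law, they converge to the endpoints of the identified set, and no valid procedure has a better limit.

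\paragraph{Relation to sharp bounds and design-based variance estimation.}
\citet{AGL} derive and estimate the variance bound that is sharp given the marginals, and \citet{IM} build a bootstrap on the same coupling. \citet{HSC} and \citet{FP} bound distributions of effects, and \citet{JLS} tighten such bounds with covariates. The restrictions here are not obtained by treating other units' outcomes as covariates; see Proposition~\ref{prop:leadlag} and Table~\ref{tab:values}. \citet{CHH} obtain point identification by assuming a factor structure, whereas we impose no structure on the alternatives. \citet{AC} use eigenvalues to tighten marginal bounds for outcomes indexed by pairs.

Products of outcomes from different units appear in the variance estimators of \citet{AI} and \citet{Fogarty}. \citet{HMS} characterize admissible quadratic variance bounds and choose among them with an objective supplied by the experimenter; see \citet{PW} for a recent jackknife approach under interference. Our spectral bound is an envelope of quadratic inequalities of that kind. The additions are its closed form, its sharpness, the classification of identified cases, and optimality among all conservative estimators.

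Several tools are borrowed. Bounding an unknown white-noise component by positivity of a spectrum is classical in signal extraction and dynamic errors-in-variables models \citep{HT,AD}. The requirement that separately observable outcomes have a joint law is the logic of Bell inequalities \citep{RVG}, including many-body versions based on second moments \citep{Tura}. The proofs also use a tapering argument familiar from rigid point processes \citep{GP} and a construction akin to those for distributions with common projections \citep{Heppes}.

The paper first defines the identified set and determines when the marginal bound is sharp. It then derives the spectral bound, classifies the identified cases, and turns to inference for fixed populations. A numerical comparison follows. Proofs are in the Appendix.

\section{Setup and inferential target}\label{sec:setup}

Let $X_i=(Y_i(0),Y_i(1))'$ for $i\in\Z$. Let $\mathcal S$ be the set of strictly stationary laws on $(\R^2)^\Z$, with the weak topology. The true law $P\in\mathcal S$ has finite second moments. Write $\sigma_a^2=\Var Y_0(a)$ for $a\in\{0,1\}$. The assignments $D_i$ are iid Bernoulli$(p)$ and independent of $X$, with $p\in(0,1)$ known. The observations are $O_i=(D_i,Y_i)$, where $Y_i=Y_i(D_i)$.

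The identified set is
\[
\I(P)=\{Q\in\mathcal S:(O_i)_{i\in\Z}\text{ has the same law under $Q$ and $P$}\}.
\]
A feature is \emph{identified} if it is constant on $\I(P)$. For a deterministic assignment $d\in\{0,1\}^\Z$, put $Y^d=(Y_i(d_i))_{i\in\Z}$. For a lower semicontinuous $\varphi:\R^2\to[0,\infty)$, put
\[
L(P,\varphi)=\inf_{Q\in\I(P)}E_Q\varphi(X_0).
\]
The leading examples are the squared effect and the indicator of a negative effect.

\begin{lemma}[Structure of the identified set]\label{lem:set}
A law $Q\in\mathcal S$ belongs to $\I(P)$ if and only if, for every $d$, the process $Y^d$ has the same law under $Q$ and $P$. The set $\I(P)$ is convex and compact, and $L(P,\varphi)$ is attained. If $P$ is ergodic and $L(P,\varphi)<\infty$, it is attained by an ergodic law.
\end{lemma}

Now condition on an array $x=(x_1,\ldots,x_n)$ of potential outcomes. Let $\bar\tau_n$, $\sigma_{a,n}^2$, and $c_n$ be its average effect, arm variances, and within-unit covariance, all with divisor $n$. Let $\widehat\beta$ be the difference between the observed arm means, and let $\widehat\sigma_a^2$ be the observed arm variances. Statistics are set to zero if an arm is empty. The first-order randomization variance of $\sqrt n(\widehat\beta-\bar\tau_n)$ is
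\begin{equation}\label{eq:VD}
V_n^D=\frac{1-p}{p}\sigma_{1,n}^2+\frac{p}{1-p}\sigma_{0,n}^2+2c_n.
\end{equation}
A sequence of arrays is \emph{regular} if $\sup_n n^{-1}\sum_i\|x_{i,n}\|^4<\infty$. An estimator $\widehat V_n$ is \emph{conservative} if $\Pr\{\widehat V_n<V_n^D-\epsilon\}\to0$ for every regular sequence and every $\epsilon>0$. This probability is over assignment alone.

\begin{lemma}[Randomization CLT]\label{lem:clt}
For a regular sequence, the observed arm means and variances differ from those of the array by $O_p(n^{-1/2})$. If $\liminf V_n^D>0$ and $\widehat V_n$ is conservative, then $\widehat\beta\pm z_{1-\alpha/2}\{(\widehat V_n)_+/n\}^{1/2}$ has asymptotic coverage at least $1-\alpha$ for $\bar\tau_n$.
\end{lemma}

The iid target of HH is $V^\#=\sigma_1^2/p+\sigma_0^2/(1-p)$. The population counterpart of \eqref{eq:VD} and its sharp upper bound are
\[
V^D(Q)=V^\#-\Var_Q(\tau_0),\qquad \overline V(P)=\max_{Q\in\I(P)}V^D(Q).
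\]
In the notation of HH, $V^D(P)=\sigma_D^{-4}\sigma_{e,1,n}^2$ is the first term of their variance decomposition. With summable autocovariances, their sampling variance converges to $V=V^\#+\sum_{h\ne0}\Cov(\tau_h,\tau_0)$. Inference on $E\tau_0$ requires $V$, while inference on $\bar\tau_n$ requires $V^D$.

\section{Benchmark: when the marginal bound is sharp}

Let $F_a$ be the distribution function of $Y_0(a)$. The bound $V^{\rm AGL}$ of \citet{AGL} evaluates $V^D$ at the comonotone coupling of $F_0$ and $F_1$.

\begin{proposition}[Rank criterion]\label{prop:rank}
Suppose $F_0$ and $F_1$ are continuous. Then $\overline V(P)\le V^{\rm AGL}$. Equality holds if and only if the law of the rank process $\big(F_{d_i}(Y_i(d_i))\big)_{i\in\Z}$ is the same for every assignment $d$.
\end{proposition}

Independent units satisfy the criterion, and so do constant effects. It fails as soon as the rank correlation of two units depends on their treatments.

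\section{When dependence restricts the coupling: the spectral bound}\label{sec:spectral}

Suppose $\Gamma(h)=\Cov(X_h,X_0)$ is absolutely summable, and put $f(\omega)=\sum_h\Gamma(h)e^{-\ii h\omega}$. Rows and columns are indexed by $\{0,1\}$. An integral sign without limits denotes the average over $\omega\in[-\pi,\pi]$. Write $c(Q)=\Cov_Q(Y_0(0),Y_0(1))$ and $c=c(P)$, and define
\[
J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad f^\circ=f-cJ,\qquad
r=\big\{f_{00}f_{11}-(\im f_{01})^2\big\}^{1/2}.
\]
Both $f^\circ$ and $r$ are functions of observable covariances.

\begin{theorem}[Spectral bounds on the within-unit covariance]\label{thm:spectral}
Every $Q\in\I(P)$ satisfies $c^-\le c(Q)\le c^+$, where
\[
\boxed{c^-=\max_\omega\{-r(\omega)-\re f_{01}^\circ(\omega)\},\qquad
c^+=\min_\omega\{r(\omega)-\re f_{01}^\circ(\omega)\}.}
\]
If $P$ is Gaussian, every value in $[c^-,c^+]$ is attained, and
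\[
\overline V(P)=\frac{1-p}{p}\sigma_1^2+\frac{p}{1-p}\sigma_0^2+2c^+.
\]
For any $P$, the equality $c^+=c$ holds if and only if $\det f(\omega)=0$ and $\re f_{01}(\omega)\ge0$ at some frequency. The equality $c^-=c$ holds if and only if $\det f(\omega)=0$ and $\re f_{01}(\omega)\le0$ at some frequency.
\end{theorem}

Because $\int f_{01}^\circ=0$,
\[
c^+\le\int(f_{00}f_{11})^{1/2}\le\sigma_0\sigma_1.
\]
For Gaussian data, the last quantity is the marginal bound. The middle one is the bound implied by the laws of the all-treated and all-control processes \citep{GNS}. Mixed assignments supply the remaining improvement.

\begin{remark}[One frequency suffices for exactness]
Let $f_\tau$ be the spectral density of $\tau_i$. By the covariance filter of HH, their score divided by $p(1-p)$ has spectral density $V^D(P)+f_\tau(\omega)$. Its value at zero is $V$, its average is $V^\#$, and its minimum is an upper bound on $V^D(P)$. The bound $V^\#$ is exact only if $f_\tau$ vanishes everywhere. The bound $\overline V(P)$ is exact as soon as $f_\tau$ vanishes at one frequency.
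\end{remark}

\section{Point identification of heterogeneous effects}\label{sec:point}

For a finitely supported sequence $x$, write $\widehat x(\omega)=\sum_jx_je^{-\ii j\omega}$.

\begin{assumption}[ARMA spectrum]\label{ass:arma}
The spectral density is $f=|\widehat\rho|^{-2}\widehat B\widehat B^*$. Here $\rho$ is a finite real scalar filter with $\widehat\rho$ nowhere zero, and $B$ is a finite real matrix filter with two rows.
\end{assumption}

Moving-average roots on the unit circle are allowed. Consider the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item \emph{Sign change.} There are frequencies $\omega_+$ and $\omega_-$, possibly equal, with $\det f(\omega_\pm)=0$ and $\re f_{01}(\omega_-)\le0\le\re f_{01}(\omega_+)$.
\item \emph{Single shock.} $\det f(\omega)=0$ for every $\omega$.
\item \emph{Observable null sequence.} There is a nonzero $\R^2$-valued sequence $w_j=\sum_{k=1}^Kv_ke^{\ii j\omega_k}$, with $v_k\in\mathbb C^2$ and $f(\omega_k)v_k=0$, such that each $w_j$ has at least one zero coordinate.
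\end{enumerate}
Condition (C3) says that the outcomes observed under some assignment obey an adding-up constraint.

\begin{theorem}[Three levels of identification]\label{thm:point}
Suppose Assumption~\ref{ass:arma} holds.
\begin{enumerate}[label=(\roman*)]
\item $\Var(\tau_0)$ is identified if \textup{(C1)} holds.
\item The joint law of $(Y_0(0),Y_0(1))$ is identified if \textup{(C3)} holds, or if both \textup{(C1)} and \textup{(C2)} hold.
\item $\I(P)=\{P\}$ if both \textup{(C1)} and \textup{(C2)} hold.
\end{enumerate}
If $P$ is Gaussian, the condition in each part is also necessary. The condition in part (ii) is then necessary even for identification of the law of $\tau_0$ alone.
\end{theorem}

Within the Gaussian class, (C1) would identify everything. Necessity in parts (ii) and (iii) therefore requires non-Gaussian potential outcomes that look exactly Gaussian under every assignment. The proof finds finitely many local shocks such that each assignment conceals at least one of them. It then makes the shocks jointly dependent while keeping every proper subset independent. When (C2) fails, (C3) is the only obstruction to having all these shocks enter $\tau_0$.

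\begin{remark}[The three levels differ]
Let $\eta$ and $\xi$ be independent standard Gaussian white noises. For $\kappa>0$, define $X$ by
\[
Y_i(1)-Y_i(0)=\eta_i-\eta_{i-1},\qquad Y_i(0)+\kappa Y_i(1)=\xi_i+\xi_{i-1}.
\]
The matrix $f$ is singular only at $0$ and $\pi$, with null vectors $(1,-1)'$ and $(1,\kappa)'$. Thus (C1) holds and (C2) fails. The candidates in (C3) are $w_j=s(1,-1)'+t(-1)^j(1,\kappa)'$. They must satisfy
\[
(s+t)(\kappa t-s)=0,\qquad (s-t)(s+\kappa t)=0,
\]
which has a nonzero solution exactly when $\kappa=1$. Hence the variance of effects is identified for every $\kappa$, their distribution only for $\kappa=1$, and the law of the process for no $\kappa$.
\end{remark}

Under (C3), the other units reveal one of the two outcomes of unit $0$. Identification under (C1) and (C2) can occur without any such prediction. To make this precise, fix the assignments of all other units and treat their outcomes as covariates for unit $0$. Call the resulting Fr\'echet--Hoeffding bounds on $c$ a \emph{conditional interval}.

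\begin{proposition}[Identification without prediction]\label{prop:leadlag}
Let $P$ be the Gaussian law in \eqref{eq:leadlag}.
\begin{enumerate}[label=(\roman*)]
\item $\I(P)=\{P\}$ if and only if $\theta\ge1/\sqrt2$.
\item With $s(i)=i+2D_i-1$ and $s^k$ its $k$th iterate,
\[
\tau_i=\theta\sum_{k\ge0}(-\theta)^k\big\{Y_{s^k(i+1)}-Y_{s^k(i-1)}\big\}\quad\text{almost surely}.
\]
\item There is $\delta>0$, depending only on $\theta$, such that the covariance operator of $Y^d$ is at least $\delta I$ for every $d$, and every conditional interval contains $[1-2\delta,1]$.
\end{enumerate}
\end{proposition}

\begin{remark}[Scope of point identification]\label{rem:scope}
Point identification excludes independent iid noise that is nondegenerate in both arms, since the two coordinates of such noise can be recoupled without changing the data. The endpoints $c^\pm$ are continuous in $f$ in the uniform norm, however, so a small amount of noise leaves a short interval.

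The necessity statements use Gaussianity. If $\eta_i=\pm1$ in \eqref{eq:leadlag}, then $Y_1(0)$ reveals $\eta_0$ and $Y_{-1}(0)$ reveals $\eta_{-1}$. The neighbors thus reveal $Y_0(0)$, and the law of $X_0$ is identified for every $\theta\in(0,1)$. The next section captures such nonlinear restrictions as well.
\end{remark}

\section{Sharp inference for fixed populations}\label{sec:inference}

Choose continuous functions $g_k$ of $(O_1,\ldots,O_k)$, $k\ge1$, with $|g_k|\le1$. For each $m$, require the list to contain a uniformly dense subset of the continuous, compactly supported functions of $(O_1,\ldots,O_m)$ that are bounded by one. A function may ignore its later arguments. For $k\le n$, with indices taken modulo $n$, define
\[
\mu_k(Q)=E_Qg_k(O_1,\ldots,O_k),\qquad
\widehat\mu_k=\frac1n\sum_{t=0}^{n-1}g_k(O_{t+1},\ldots,O_{t+k}).
\]
Put $\epsilon_n=\{2\log(2n^2)/n\}^{1/2}$ and
\[
\widehat{\mathcal C}_n=\{Q\in\mathcal S:|\mu_k(Q)-\widehat\mu_k|\le k\epsilon_n\text{ for all }k\le n\},\qquad
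\widehat L_n(\varphi)=\inf_{Q\in\widehat{\mathcal C}_n}E_Q\varphi(X_0).
\]
Set $\widehat L_n(\varphi)=0$ if $\widehat{\mathcal C}_n$ is empty. The target is $\bar\varphi_n=n^{-1}\sum_i\varphi(x_i)$.

\begin{theorem}[Finite-sample validity and universal sharpness]\label{thm:universal}
Let $\varphi$ range over the nonnegative lower semicontinuous functions.
\begin{enumerate}[label=(\roman*)]
\item For every $n$ and every fixed array, with probability at least $1-1/n$, the inequality $\widehat L_n(\varphi)\le\bar\varphi_n$ holds for all $\varphi$ simultaneously.
\item If $P$ is ergodic and $L(P,\varphi)<\infty$, then $\widehat L_n(\varphi)\pto L(P,\varphi)$.
\item Let $\widetilde L_n$ be any statistics with $\limsup_n\sup_x\Pr\{\widetilde L_n>\bar\varphi_n\}\le\alpha$, where the supremum is over fixed arrays. Under the conditions of part (ii), for every $\epsilon>0$,
\[
\limsup_nP\{\widetilde L_n>L(P,\varphi)+\epsilon\}\le\alpha.
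\]
\end{enumerate}
\end{theorem}

The indicators of $\{\tau<t\}$ and $\{\tau>t\}$ give a confidence band for the distribution of effects in the array. For ergodic $P$, the band shrinks to a point at each continuity point whenever that distribution is identified. For the variance, take $\varphi_2(y_0,y_1)=(y_1-y_0)^2$ and
\[
\widehat V_n^{\rm opt}=\frac{\widehat\sigma_1^2}{p}+\frac{\widehat\sigma_0^2}{1-p}-\widehat L_n(\varphi_2)+\widehat\beta^2.
\]

\begin{corollary}[The smallest conservative variance]\label{cor:opt}
The estimator $\widehat V_n^{\rm opt}$ is conservative. If $P$ is ergodic with finite fourth moments, then
\[
\boxed{\widehat V_n^{\rm opt}\pto\overline V(P),}
\]
and every conservative estimator $\widetilde V_n$ satisfies $P\{\widetilde V_n<\overline V(P)-\epsilon\}\to0$ for every $\epsilon>0$.
\end{corollary}

\subsection{A spectral implementation}

Computing $\widehat L_n$ is an infinite-dimensional linear program. For Gaussian data, a lag-window calculation has the same limit. Let $p_1=p$, $p_0=1-p$, and $W_i^a=\mathbf 1\{D_i=a\}/p_a$. Let $Z_i\in\R^2$ have coordinates $W_i^a(Y_i-\bar Y_a)$, where $\bar Y_a$ is the observed mean in arm $a$. Define
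\[
\widehat\Gamma(0)=\operatorname{diag}(\widehat\sigma_0^2,\widehat\sigma_1^2),\qquad
\widehat\Gamma(h)=\widehat\Gamma(-h)'=\frac1n\sum_{i=1}^{n-h}Z_{i+h}Z_i'\quad(h\ge1),
\]
\[
\widehat f^\circ(\omega)=\sum_{|h|<m_n}\Big(1-\frac{|h|}{m_n}\Big)\widehat\Gamma(h)e^{-\ii h\omega}.
\]
For a Hermitian matrix $H$, put $U(H)=\{H_{00}H_{11}-(\im H_{01})^2\}_+^{1/2}-\re H_{01}$. The estimator is
\[
\widehat V_n^{\rm sp}=\frac{1-p}{p}\widehat\sigma_1^2+\frac{p}{1-p}\widehat\sigma_0^2+2\min_\omega U\{\widehat f^\circ(\omega)\}.
\]

\begin{theorem}[Feasible spectral bound]\label{thm:feasible}
Let $m_n\to\infty$ be integers with $m_n=o(n^{1/4})$. Then $\widehat V_n^{\rm sp}$ is conservative. If $P$ has absolutely summable autocovariances and fourth-order cumulants, then $\min_\omega U\{\widehat f^\circ(\omega)\}\pto c^+$. If $P$ is also Gaussian, then $\widehat V_n^{\rm sp}\pto\overline V(P)$.
\end{theorem}

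The minimum of two conservative estimators is conservative, so $\widehat V_n^{\rm sp}$ can be combined with any existing bound.

\section{Numerical comparison}

The benchmark designs of HH have $Y_i(0)=u_i$ and effects, up to a constant, equal to $\eta_i\pm\frac12\eta_{i-1}$ or $\eta_i+\eta_{i-1}-\frac12\eta_{i-2}$. Take $u$ and $\eta$ to be independent standard Gaussian white noises. Then $f_{00}=1$, $f_{01}^\circ=0$, $f_{11}=1+f_\tau$, and $c=1$.

The marginal, best conditional, and sharp upper bounds on $c$ are, respectively,
\[
\Big(\int f_{11}\Big)^{1/2},\qquad \Big(\int f_{11}^{-1}\Big)^{-1/2},\qquad \big(\min_\omega f_{11}\big)^{1/2}.
\]
For the second expression, note that a control outcome is independent of all other observed outcomes. The best conditioning therefore treats every other unit, and Kolmogorov's interpolation formula applies. Table~\ref{tab:values} evaluates the bounds using partial fractions and $\int(A\pm\cos\omega)^{-1}=(A^2-1)^{-1/2}$ for $A>1$.

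\begin{table}[ht]\centering
\caption{Population variances and bounds at $p=1/2$. Entries are computed from formulas, not simulated.}\label{tab:values}
\begin{tabular}{lrrrrrr}\toprule
Design & $V$ & $V^\#$ & $V^{\rm AGL}$ & Conditional & $\overline V(P)$ & $V^D(P)$\\\midrule
Positive MA(1) & 7.500 & 6.500 & 6.250 & 6.089 & 5.486 & 5.250\\
Negative MA(1) & 5.500 & 6.500 & 6.250 & 6.089 & 5.486 & 5.250\\
Cancellation MA(2) & 8.500 & 8.500 & 7.856 & 7.600 & 6.486 & 6.250\\\bottomrule
\end{tabular}
\end{table}

Conditioning on all other units removes about $16\%$ of the gap $V^{\rm AGL}-V^D(P)$. The sharp bound removes $76\%$ in the first two designs and $85\%$ in the third. The first two designs require opposite corrections to the sampling variance but permit the same reduction in the randomization bound. In the third, dependence cancels from the sampling variance and yields the largest reduction.

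\section{Conclusion}

Under iid assignment, dependence across units is informative about the coupling within a unit. For Gaussian data, the identified set for the variance of effects is an explicit spectral interval. For Gaussian ARMA data, Theorem~\ref{thm:point} determines exactly when the variance, the distribution of effects, and the law of the process are identified. For general ergodic data, the sharp bounds are attained by procedures that remain valid for fixed populations.

We have not obtained a closed form for $\overline V(P)$ for general non-Gaussian laws, or a convergence rate for $\widehat L_n$. The guarantee for $\widehat V_n^{\rm sp}$ is asymptotic, and minimizing over frequencies can bias it downward in small samples.

\appendix
\section{Proofs for the setup and the covariance bounds}

\subsection{Proof of Lemma~\ref{lem:set}}
On a finite window, each assignment pattern has positive probability. Given the pattern, the outcomes have the law of the corresponding coordinates of $Y^d$. This proves the first assertion, and convexity follows.

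All members of $\I(P)$ have the same one-dimensional marginals, so $\I(P)$ is tight. Stationarity and the law of each $Y^d$ are preserved under weak limits, so $\I(P)$ is compact. The map $Q\mapsto E_Q\varphi(X_0)$ is lower semicontinuous and therefore has a minimizer $Q$.

Suppose $P$ is ergodic. The product of an ergodic process and an independent iid process is ergodic, so the law of $O$ is ergodic. The ergodic decomposition of $Q$ represents that law as a mixture of stationary laws. An ergodic law has no nontrivial representation of this kind, so almost every component of $Q$ lies in $\I(P)$. The expectations of $\varphi(X_0)$ under these components are at least $L(P,\varphi)$ and average to $L(P,\varphi)<\infty$. Almost every component is therefore a minimizer. \qed

\subsection{Proof of Lemma~\ref{lem:clt}}
Let $\widetilde x_i=(\widetilde x_i^0,\widetilde x_i^1)'$ be the array minus its mean, and let $W_i^a=\mathbf 1\{D_i=a\}/\Pr(D_i=a)$. Chebyshev's inequality gives
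\[
n^{-1}\sum_i(W_i^a-1)(\widetilde x_i^a)^k=O_p(n^{-1/2}),\qquad k=0,1,2.
\]
The first assertion follows by taking ratios. Since $\sum_i\widetilde x_i=0$,
\[
\sqrt n(\widehat\beta-\bar\tau_n)=n^{-1/2}\sum_i(D_i-p)\Big(\frac{\widetilde x_i^1}{p}+\frac{\widetilde x_i^0}{1-p}\Big)+o_p(1).
\]
The leading term has variance $V_n^D$ and, when $\liminf V_n^D>0$, satisfies Lyapunov's condition with fourth moments. Coverage follows. \qed

\subsection{Proof of Proposition~\ref{prop:rank}}
Let $H_Q$ be the distribution function of $X_0$ under $Q\in\I(P)$. Hoeffding's covariance identity gives
\[
V^{\rm AGL}-V^D(Q)=2\iint_{\R^2}\big[\min\{F_0(s),F_1(t)\}-H_Q(s,t)\big]\,ds\,dt.
\]
The integrand is nonnegative and right-continuous. Hence the difference is nonnegative, and it is zero exactly when $X_0$ is comonotone under $Q$.

If $\overline V(P)=V^{\rm AGL}$, a maximizer $Q$ therefore has $F_0(Y_i(0))=F_1(Y_i(1))$ almost surely for every $i$. The rank process under $Q$ does not depend on $d$. By Lemma~\ref{lem:set}, its law under $P$ does not either.

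Conversely, let $(R_i)$ have the common law of the rank processes. This law is stationary, as the choice $d\equiv0$ shows. Let $Q$ be the law of $(F_0^{-1}(R_i),F_1^{-1}(R_i))_{i\in\Z}$. Since $F_a^{-1}(F_a(Y_i(a)))=Y_i(a)$ almost surely, each $Y^d$ has the same law under $Q$ and $P$. Thus $Q\in\I(P)$, and $Q$ attains $V^{\rm AGL}$. \qed

\subsection{Proof of Theorem~\ref{thm:spectral}}
By Lemma~\ref{lem:set}, any $Q\in\I(P)$ has the same means and arm variances as $P$, and the same $\Gamma(h)$ for $h\ne0$. Its spectral density is therefore the continuous function $f^\circ+c(Q)J$. The diagonal entries of $f^\circ$ are nonnegative, so for real $t$,
\[
f^\circ(\omega)+tJ\succeq0\quad\Longleftrightarrow\quad|\re f_{01}^\circ(\omega)+t|\le r(\omega).
\]
This holds for all $\omega$ exactly when $t\in[c^-,c^+]$, which proves the bounds.

For such $t$, there is a real stationary Gaussian process with the means of $P$ and spectral density $f^\circ+tJ$. No $Y^d$ contains both outcomes of a unit, so the covariance of $Y^d$ does not depend on $t$. If $P$ is Gaussian, this process belongs to $\I(P)$.

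Finally, $r^2=(\re f_{01})^2+\det f$ with $\det f\ge0$, and
\[
c^+-c=\min_\omega(r-\re f_{01}),\qquad c-c^-=\min_\omega(r+\re f_{01}).
\]
The two equality criteria follow. \qed

\section{Proofs of the identification results}

Assume without loss of generality that $EX_0=0$. Let $\mathcal F$ be the space of finitely supported sequences $x:\Z\to\R^2$, with coordinates $x_j^a$. Write $\langle\nu,x\rangle=\sum_j\nu_j'x_j$ when one of the two sequences is finitely supported, and let $(S^tx)_j=x_{j-t}$. Let $b^{(l)}\in\mathcal F$ be the columns of $B$.

For $w_j=\sum_kv_ke^{\ii j\omega_k}$,
\[
\langle w,S^tb^{(l)}\rangle=\sum_ke^{\ii t\omega_k}\,\widehat b^{(l)}(\omega_k)^*v_k.
\]
Take the $\omega_k$ distinct modulo $2\pi$. Linear independence of the exponentials gives
\begin{equation}\label{eq:null}
\langle w,S^tb^{(l)}\rangle=0\text{ for all }t,l
\quad\Longleftrightarrow\quad f(\omega_k)v_k=0\text{ for all }k.
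\end{equation}

\subsection{Proof of Theorem~\ref{thm:point}: sufficiency}
Part (i) follows from Theorem~\ref{thm:spectral} and $\Var_Q(\tau_0)=\sigma_0^2+\sigma_1^2-2c(Q)$.

\paragraph{Conditions (C1) and (C2).}
Let $Q\in\I(P)$. By (C1), $Q$ and $P$ have the same first and second moments. The function $f_{00}$ is a ratio of trigonometric polynomials, so it is either identically zero or positive almost everywhere. In the first case $Y(0)\equiv0$, and the law of $Y(1)$ determines $Q=P$.

In the second case, the residual from projecting $Y_i(1)$ on the closed linear span of the process $Y(0)$ has spectral density $\det f/f_{00}=0$. Each $Y_i(1)$ is thus an $L^2(P)$ limit of finite linear combinations of $Y(0)$. The same combinations converge to $Y_i(1)$ in $L^2(Q)$. Since $Y(0)$ has the same law under $Q$ and $P$, all finite-dimensional distributions of $X$ agree. This proves part (iii) and one case of part (ii).

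\paragraph{Condition (C3).}
Shift $w$ so that $w_0\ne0$, and choose $d$ with $w_j^{1-d_j}=0$ for every $j$. Put $\chi_j=(1-|j|/N)_+$ and $\lambda_j=\chi_jw_j$. Since $f\preceq C\widehat B\widehat B^*$, Parseval's identity gives
\[
\Var\langle\lambda,X\rangle=\int\widehat\lambda^*f\widehat\lambda
\le C\sum_l\sum_t\langle\lambda,S^tb^{(l)}\rangle^2.
\]
By \eqref{eq:null},
\[
\langle\lambda,S^tb^{(l)}\rangle=\sum_s(\chi_{t+s}-\chi_t)\,w_{t+s}'b_s^{(l)}.
\]
Because $w$ is bounded, this is $O(1/N)$ uniformly in $t$. It is nonzero for only $O(N)$ values of $t$. Hence $\Var\langle\lambda,X\rangle=O(1/N)$.

The variable $\langle\lambda,X\rangle$ involves only $Y^d$, and its coefficient on $Y_0(d_0)$ is the fixed nonzero number $w_0^{d_0}$. There are therefore finite linear combinations $T_N$ of $\{Y_j(d_j):j\ne0\}$ with $T_N\to Y_0(d_0)$ in $L^2$. This is a property of the law of $Y^d$, so it holds under every $Q\in\I(P)$. The pair $(T_N,Y_0(1-d_0))$ is observed under the assignment obtained from $d$ by switching unit $0$. Its law is thus the same for all $Q\in\I(P)$. Letting $N\to\infty$ identifies the law of $X_0$. \qed

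\subsection{Concealed shocks}
Define the shift-invariant linear space
\[
\mathcal M=\{x\in\mathcal F:\widehat x\widehat x^*\preceq Cf\text{ at all frequencies, for some }C<\infty\}.
\]
It contains each $b^{(l)}$. Say that $d$ \emph{conceals} $x$ if $x_j^{d_j}=0$ for all $j$. Let $\mathcal F_d$ be the subspace of sequences in $\mathcal F$ concealed by $d$.

A family in $\mathcal M$ is a \emph{cover} if every assignment conceals one of its members. The set of assignments concealing a given $x\in\mathcal F$ is open in the compact space $\{0,1\}^\Z$. Every cover therefore contains a finite cover.

\begin{lemma}[Unobservable non-Gaussian perturbations]\label{lem:conceal}
Let $P$ be Gaussian, let $x^{(1)},\ldots,x^{(M)}$ be a cover, and let $\ell\in\mathcal F$ satisfy $\langle\ell,x^{(k)}\rangle\ne0$ for every $k$. Then $\langle\ell,X\rangle$ is not Gaussian under some $Q\in\I(P)$.
\end{lemma}

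\paragraph{Proof.}
The two constant assignments cannot conceal the same nonzero sequence, so $M\ge2$. List every member twice by setting $x^{(M+k)}=x^{(k)}$. For small $\epsilon>0$,
\[
f^\dagger=f-\epsilon^2\sum_{k=1}^{2M}\widehat x^{(k)}\widehat x^{(k)*}\succeq0.
\]
Let $X^\dagger$ be a centered stationary Gaussian process with spectral density $f^\dagger$. For iid vectors $\zeta_t\in\R^{2M}$ independent of $X^\dagger$, put
\[
X_j=X_j^\dagger+\epsilon\sum_t\sum_{k=1}^{2M}\zeta_{t,k}\,x_{j-t}^{(k)}.
\]
The sum is finite, and the process is stationary. If $\zeta_t\sim N(0,I)$, its law is $P$. Let $Q$ be its law when $\zeta_t$ instead has density $1+\prod_k\operatorname{sgn}(z_k)$ relative to $N(0,I)$. Under this density, every proper subset of the coordinates is iid standard normal, and $E\prod_k\zeta_{t,k}=(2/\pi)^M$.

Fix $d$. For each $t$, the shifted assignment $(d_{t+s})_{s\in\Z}$ conceals some $x^{(k)}$. The corresponding $\zeta_{t,k}$ does not enter $Y^d$. The remaining coordinates are iid standard normal under both specifications. Hence $Y^d$ has the same law under $Q$ and $P$, and $Q\in\I(P)$.

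Put $\gamma_{t,k}=\langle\ell,S^tx^{(k)}\rangle$. The moments of $\sum_k\gamma_{t,k}\zeta_{t,k}$ of order below $2M$ are Gaussian. At order $2M$, only the monomial containing every coordinate differs from its Gaussian value. Cumulants add over independent terms, so the cumulant of order $2M$ of $\langle\ell,X\rangle$ under $Q$ is
\[
(2M)!\,(2/\pi)^M\epsilon^{2M}\sum_t\prod_{k=1}^M\gamma_{t,k}^2.
\]
All terms are nonnegative, and the term $t=0$ is positive. Since $2M\ge4$, the variable is not Gaussian. \qed

\subsection{Proof of Theorem~\ref{thm:point}: necessity}
Let $P$ be Gaussian. If (C1) fails, Theorem~\ref{thm:spectral} shows that $\Var(\tau_0)$ is not identified, and then neither is the law of $\tau_0$ or of $X$. It remains to show that $\I(P)\ne\{P\}$ if (C2) fails, and that the law of $\tau_0$ is not identified if both (C2) and (C3) fail. Assume from now on that (C2) fails.

\paragraph{Step 1: $\mathcal M$ has finite codimension.}
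The function $\det f$ is real analytic, even, and not identically zero. It has finitely many zeros on the circle, each of finite order. There is therefore a nonzero real polynomial $u(z)=\sum_su_sz^s$, all of whose roots lie on the unit circle, with $|\widehat u|^2\le C\det f$. Since $f$ is bounded, $|\widehat u|^2I\preceq C'f$. It follows that $u*x\in\mathcal M$ for every $x\in\mathcal F$. The subspace $u*\mathcal F$ has codimension $2\deg u$, so $\mathcal M$ has finite codimension.

\paragraph{Step 2: the law of the process is not identified.}
Each $\mathcal F_d$ is infinite-dimensional and so contains a nonzero element of $\mathcal M$. There is thus a finite cover consisting of nonzero sequences. A real vector space is not a finite union of hyperplanes, so some $\ell\in\mathcal F$ is orthogonal to none of them. Lemma~\ref{lem:conceal} gives $Q\in\I(P)$ with $Q\ne P$.

\paragraph{Step 3: the law of the effect.}
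Suppose that for every $d$ there is $x\in\mathcal M\cap\mathcal F_d$ with $x_0^{1-d_0}\ne0$. Such an $x$ has $x_0^{d_0}=0$, so $x_0^1-x_0^0\ne0$. Choose a finite cover from these sequences and apply Lemma~\ref{lem:conceal} with $\langle\ell,X\rangle=\tau_0$. The law of $\tau_0$ is then not identified. It suffices to prove that (C3) holds otherwise.

Suppose, then, that for some $d$ the functional $x\mapsto x_0^{1-d_0}$ vanishes on $\mathcal M\cap\mathcal F_d$. The rule
\[
x+y\mapsto y_0^{1-d_0},\qquad x\in\mathcal M,\quad y\in\mathcal F_d,
\]
is a well-defined linear functional on $\mathcal M+\mathcal F_d$. Extend it linearly to $\mathcal F$. The extension has the form $\langle\nu,\cdot\rangle$ for a sequence $\nu:\Z\to\R^2$. By construction, $\nu$ annihilates $\mathcal M$ and $\nu_j^{1-d_j}=\mathbf 1\{j=0\}$. In particular,
\begin{equation}\label{eq:product}
\nu\ne0,\qquad \nu_j^0\nu_j^1=0\quad(j\ne0).
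\end{equation}

Since $\nu$ annihilates $u*\mathcal F$, it solves $\sum_su_s\nu_{t+s}=0$ for all $t\in\Z$. The roots of $u$ have modulus one, so $\nu_j=\sum_k\pi_k(j)e^{\ii j\omega_k}$ for distinct frequencies $\omega_k$ and vector polynomials $\pi_k$. Let $q$ be their largest degree, and let $v_k$ be the coefficient of $j^q$ in $\pi_k$. Then $w_j=\sum_kv_ke^{\ii j\omega_k}$ is not identically zero.

By simultaneous Diophantine approximation, there are integers $t_n\to\infty$ with $e^{\ii t_n\omega_k}\to1$ for all $k$. Hence
\[
w_j=\lim_{n\to\infty}t_n^{-q}\,\nu_{j+t_n}\qquad\text{for every }j.
\]
It follows that $w$ is real and, by \eqref{eq:product}, that $w_j^0w_j^1=0$ for every $j$. The space $\mathcal M$ is shift-invariant and consists of finitely supported sequences, so $w$ also annihilates $\mathcal M$. In particular, it annihilates every $S^tb^{(l)}$. By \eqref{eq:null}, $f(\omega_k)v_k=0$ for all $k$. This is (C3). \qed

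\subsection{Proof of Proposition~\ref{prop:leadlag}}
There is one shock, so (C2) holds. Here $c=1$, $f_{01}=(1+\theta e^{-\ii\omega})^2$, and
\[
\re f_{01}(\omega)=\tfrac12-\theta^2+2\big(\theta\cos\omega+\tfrac12\big)^2.
\]
This is positive at $\omega=0$, and it is positive everywhere if $\theta<1/\sqrt2$. If $\theta\ge1/\sqrt2$, it is nonpositive where $\cos\omega=-1/(2\theta)$. Theorem~\ref{thm:point} gives part (i).

Iterating $\eta_i=Y_i-\theta\eta_{s(i)}$ gives $\eta_i=\sum_{k\ge0}(-\theta)^kY_{s^k(i)}$. The remainder after $k$ terms has variance $\theta^{2k}$, so it tends to zero almost surely. Part (ii) follows from $\tau_i=\theta(\eta_{i+1}-\eta_{i-1})$.

For part (iii), fix $d$, put $s(i)=i+2d_i-1$, and define $(Nh)_i=h_{s(i)}$ on $\ell^2(\Z)$. Then $Y^d=A\eta$ with $A=I+\theta N$. A site has at most $2k+1$ preimages under $s^k$, so $\|N^k\|\le(2k+1)^{1/2}$. The Neumann series shows that $A$ is invertible and
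\[
\|A^{-1}\|\le\sum_{k\ge0}\theta^k(2k+1)^{1/2}=:\delta^{-1/2}.
\]
Thus $AA'\succeq\delta I$ for every $d$.

Let $s_a$ be the conditional standard deviation of $Y_0(a)$ given $\{Y_j(d_j):j\ne0\}$. Applying the preceding bound with $d_0=a$ gives $s_a^2\ge\delta$. The conditional laws are Gaussian, so the conditional interval has length $2s_0s_1$. Its upper endpoint corresponds to perfectly positively correlated residuals.

The orthogonal complement of the rows $j\ne0$ of $A$ is spanned by one unit vector $h$. The two residuals are therefore $(h_0+\theta h_{-1})\sum_jh_j\eta_j$ and $(h_0+\theta h_1)\sum_jh_j\eta_j$. Since $h_j=-\theta h_{s(j)}$ for $j\ne0$, the maximum of $|h_j|$ is attained at $j=0$. Both coefficients thus have the sign of $h_0$. The true value $c=1$ is the upper endpoint, and the interval is $[1-2s_0s_1,1]$. \qed

\section{Proofs of the inference results}

\subsection{Proof of Theorem~\ref{thm:universal}}
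\paragraph{Part (i).}
Extend the array periodically and shift it by a uniform element of $\{0,\ldots,n-1\}$. The resulting law $Q^x$ is stationary, and $E_{Q^x}\varphi(X_0)=\bar\varphi_n$. A window of length $k\le n$ contains distinct units, so the expectation of $\widehat\mu_k$ over assignment is $\mu_k(Q^x)$.

Changing one $D_i$ changes $\widehat\mu_k$ by at most $2k/n$. For a function of independent variables with such bounds $\Delta_i$, the inequality of \citet{McD} bounds the probability of an absolute deviation $t$ from the mean by $2\exp(-2t^2/\sum_i\Delta_i^2)$. Hence
\[
\Pr\{|\widehat\mu_k-\mu_k(Q^x)|>k\epsilon_n\}\le2\exp(-n\epsilon_n^2/2)=n^{-2}.
\]
A union bound gives $Q^x\in\widehat{\mathcal C}_n$ with probability at least $1-1/n$.

\paragraph{Part (iii).}
Let $Q^*$ be an ergodic minimizer from Lemma~\ref{lem:set}. Under $Q^*$, $\bar\varphi_n\to L(P,\varphi)$ almost surely. A statistic has the same law under $P$ and $Q^*$, so
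\[
P\{\widetilde L_n>L(P,\varphi)+\epsilon\}
\le Q^*\{\widetilde L_n>\bar\varphi_n\}+Q^*\{\bar\varphi_n>L(P,\varphi)+\epsilon\}.
\]
Conditioning on the array bounds the first term by $\alpha+o(1)$. The second tends to zero.

\paragraph{Part (ii).}
Parts (i) and (iii), with $\alpha=0$, give $\widehat L_n(\varphi)\le L(P,\varphi)+o_p(1)$. The proof of part (i) also shows that $\widehat{\mathcal C}_n$ is nonempty with probability tending to one.

By the ergodic theorem, almost surely $\widehat\mu_k\to\mu_k(P)$ for every $k$. The windows that wrap around contribute $O(k/n)$. Fix such a realization, and take any $Q_n\in\widehat{\mathcal C}_n$ along a subsequence on which these sets are nonempty. Then $\mu_k(Q_n)\to\mu_k(P)$ for every $k$.

By the choice of $g_k$, each finite-dimensional law of $O$ under $Q_n$ converges vaguely, and hence weakly, to its law under $P$. In particular, both arm marginals converge. Stationarity then makes $\{Q_n\}$ tight. The law of $O$ depends continuously on $Q$, so every limit point lies in $\I(P)$. Lower semicontinuity gives $\liminf E_{Q_n}\varphi(X_0)\ge L(P,\varphi)$. Choosing $Q_n$ to attain $\widehat L_n(\varphi)$ within $1/n$ completes the proof. \qed

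\subsection{Proof of Corollary~\ref{cor:opt}}
Equation \eqref{eq:VD} can be written as
\[
V_n^D=\frac{\sigma_{1,n}^2}{p}+\frac{\sigma_{0,n}^2}{1-p}-\frac1n\sum_i\tau_i^2+\bar\tau_n^2.
\]
Lemma~\ref{lem:clt} and Theorem~\ref{thm:universal}(i) show that $\widehat V_n^{\rm opt}$ is conservative. Part (ii) of that theorem and the ergodic theorem give the limit $V^\#-L(P,\varphi_2)+(E\tau_0)^2=\overline V(P)$.

Let $Q^*$ be an ergodic minimizer for $\varphi_2$. It has the arm marginals of $P$ and hence finite fourth moments. For $Q^*$-almost every path, the initial segments form a regular sequence with $V_n^D\to\overline V(P)$. For a conservative $\widetilde V_n$, dominated convergence gives $Q^*\{\widetilde V_n<\overline V(P)-\epsilon\}\to0$. This probability is the same under $P$. \qed

\subsection{Proof of Theorem~\ref{thm:feasible}}
Fix a regular sequence and write $m=m_n$. Extend the centered array $\widetilde x$ by zeros, and put $\Gamma_n(h)=n^{-1}\sum_i\widetilde x_{i+h}\widetilde x_i'$. With $G_t(\omega)=\sum_{s=1}^m\widetilde x_{t+s}e^{-\ii s\omega}$,
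\[
f_n(\omega):=\sum_{|h|<m}\Big(1-\frac{|h|}{m}\Big)\Gamma_n(h)e^{-\ii h\omega}
=\frac1{nm}\sum_{t\in\Z}G_t(\omega)G_t(\omega)^*\succeq0.
\]
Let $f_n^\circ=f_n-c_nJ$. The function $U$ is nonnegative on positive semidefinite matrices, so
\begin{equation}\label{eq:finite}
U\{f_n^\circ(\omega)\}=c_n+U\{f_n(\omega)\}\ge c_n\qquad\text{for every }\omega.
\end{equation}

By Lemma~\ref{lem:clt}, $Z_i^a=W_i^a(\widetilde x_i^a-\delta_a)$ with $\delta_a=O_p(n^{-1/2})$. By Cauchy--Schwarz, dropping the $\delta_a$ changes $\widehat\Gamma(h)$ by $O_p(n^{-1/2})$, uniformly in $h\ge1$. For $h\ge1$, the summand $W_{i+h}^aW_i^{a'}\widetilde x_{i+h}^a\widetilde x_i^{a'}$ has mean $\widetilde x_{i+h}^a\widetilde x_i^{a'}$. It is independent of each of the other summands except those at $i\pm h$. The average therefore has variance at most $Cn^{-2}\sum_i\|\widetilde x_i\|^4=O(n^{-1})$, uniformly in $h$. Summing expected absolute errors over lags, and using Lemma~\ref{lem:clt} at lag zero, gives
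\[
\sup_\omega\|\widehat f^\circ-f_n^\circ\|=O_p(m/\sqrt n).
\]
Also $\sup_\omega\|f_n^\circ\|=O(m)$. The inequality $|s_+^{1/2}-t_+^{1/2}|\le|s-t|^{1/2}$ now yields
\begin{equation}\label{eq:uniform}
\sup_\omega|U(\widehat f^\circ)-U(f_n^\circ)|=O_p(m/n^{1/4})=o_p(1).
\end{equation}
Together with \eqref{eq:VD} and \eqref{eq:finite}, this proves that $\widehat V_n^{\rm sp}$ is conservative.

Now let the array be drawn from $P$. It is almost surely regular by the ergodic theorem, so \eqref{eq:uniform} holds unconditionally. Replacing the array mean by $EX_0$ changes $\Gamma_n(h)$ by $O_p(n^{-1/2})$, uniformly in $h$. After this replacement, its mean is $(1-|h|/n)\Gamma(h)$. The variance of each entry is a sum of two covariance pairings and one fourth-order cumulant term, so summability makes it $O(n^{-1})$ uniformly in $h$. Consequently,
\[
\sup_\omega\|f_n-f\|\le O_p(m/\sqrt n)+\sum_h\min(1,2|h|/m)\,\|\Gamma(h)\|=o_p(1),
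\]
and $c_n\pto c$. Since $U$ is uniformly continuous on bounded sets, $\min_\omega U(f_n^\circ)\pto\min_\omega U(f^\circ)=c^+$. Equation \eqref{eq:uniform} transfers this limit to $\widehat f^\circ$, and Theorem~\ref{thm:spectral} gives the Gaussian conclusion. \qed

\end{document}
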